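\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cof}{cof}

\title[A Short Proof of the CLT for Smooth Optimal Transport Maps]{A Short Proof of the Central Limit Theorem\\ for Smooth Optimal Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Brenier map between two densities on the flat torus can be estimated by replacing the target with a kernel density estimator. Manole, Balakrishnan, Niles-Weed and Wasserman showed that this estimator is asymptotically normal at each point when $d\geq3$. We give a short proof of their theorem. We linearize the Monge-Amp\`ere equation of the inverse map, and write the resulting influence function as an explicit pole plus one fixed Sobolev function. Both the bias and the variance follow quickly from this decomposition. The proof allows a wider range of bandwidths, and it also gives the limit law for non-uniform densities in dimension two, which those authors left open.
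\end{abstract}

\maketitle

\section{Introduction}

The \emph{Brenier map} between two probability laws is the gradient of a convex function which carries the first law to the second \citep{brenier}. It serves as a multivariate quantile transform, and in statistical applications it must be estimated from data. We refer to \citet{survey1} and \citet{survey2} for surveys of the associated limit theory.

Let $P$ and $Q$ be laws on the torus $\T^d=\R^d/\Z^d$ with positive, $s$-H\"older densities $p$ and $q$, and let $T_0$ be the Brenier map from $P$ to $Q$. Given i.i.d.\ observations $Y_1,\dots,Y_n\sim Q$, a kernel $K$, and a bandwidth $h=h_n$, form the density estimator
$$\hat q_n(y)=\frac1n\sum_{i=1}^n\sum_{k\in\Z^d}K_h(y-Y_i-k),\qquad K_h=h^{-d}K(\cdot/h).$$
When $\hat q_n$ is positive, let $\hat T_n$ be the Brenier map from $p$ to $\hat q_n$. This event will have probability tending to one, and $\hat T_n$ may be defined arbitrarily on its complement.

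The $L^2$ risk of $\hat T_n$ was bounded by \citet{plugin}, following the minimax theory of \citet{hutter}. Its pointwise limit law was found by \citet[Theorem~5]{mbnw}.

\begin{theorem*}[Informal]
If $d\geq3$, $s>2$, and the bandwidth suitably undersmooths, then at every point $x$, the vector $\sqrt{nh_n^{d-2}}\,(\hat T_n(x)-T_0(x))$ converges in law to a centered Gaussian with an explicit, positive definite covariance.
\end{theorem*}

Limit laws have since been obtained for empirical potentials \citep{gms} and for scalar functionals of empirical maps \citep{kono}, but we know of no second proof of the theorem above. The original proof is long. It linearizes the Monge-Amp\`ere equation using regularity and stability estimates for the random potential. It then compares the solutions of three elliptic equations whose right-hand sides are random bumps of width $h$, and it treats the bias separately in negative Sobolev norms. The aim of this paper is to give a short proof of the full statement.

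Let us describe the argument. We keep the overall plan of \citet{mbnw}: linearize, freeze the coefficients, and recognize a kernel estimator with a vector-valued kernel. Two changes remove most of the work.

First, we perturb the inverse map $\nabla\psi=\hat T_n^{-1}$, which satisfies
$$p(\nabla\psi)\det(\nabla^2\psi)=\hat q_n.$$
The operator on the left does not depend on the data. The inverse function theorem therefore gives the regularity, the stability, and the linearization of the estimator at once.

Second, we freeze the coefficients \emph{before} introducing the kernel or the sample. Up to a constant matrix, the linearized error at a fixed point is $\int g\,(\hat q_n-q)$ for a deterministic function $g$. An integration by parts shows that
\begin{equation}\label{eq:idea}
g=\nabla G+R,\qquad R\in W^{1,r}(\T^d)\ \text{ for some } r>1,
\end{equation}
where $G$ is the Green's function of an operator with constant coefficients. The error made in freezing is thus the single function $R$. Since $R$ is more integrable than $\nabla G$, it does not affect the limiting variance. Since $R$ has an integrable gradient, convolution with $g$ gains a full derivative, and this controls the bias. What remains is a sum of bounded independent vectors.

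Apart from the existence, uniqueness and smoothness of Brenier maps, the only substantial results we import are the textbook Schauder and Calder\'on--Zygmund estimates. We need no stability theory for optimal transport, no pointwise bounds on variable-coefficient Green's functions, and no negative Sobolev norms or Riemann sums. No result of \citet{mbnw} is used.

Both steps have antecedents. The first is the openness step of the classical continuity method \citep[Chapter~17]{gt}. Perturbations of Brenier maps were studied through the linearized equation by \citet{loeper}, and through the implicit function theorem by \citet{gs} and \citet{cdk}. The equation for the conjugate potential is also the starting point of \citet{lm}. The second step is a form of the parametrix method of \citet{levi}. Closest to it is the work of \citet{gswa}, who identified the influence function of the Brenier map on convex domains and showed that it has a pole of order $d-1$, with the frozen fundamental solution as local model. Our contribution is to show that the Sobolev regularity in \eqref{eq:idea} has a short proof and suffices for the central limit theorem.

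\subsection{Outline}
Section~\ref{sec:main} states the two steps and the main theorem. The two steps are proved in Section~\ref{sec:lin}. Section~\ref{sec:bv} treats the bias and variance, and Section~\ref{sec:proof} concludes the proof. Section~\ref{sec:2d} concerns dimension two. The appendices record standard facts about elliptic equations and kernel density estimators.

\subsection{Notation}
Functions on $\T^d$ are $\Z^d$-periodic functions on $\R^d$, and an integral without a domain is over $\T^d$. For non-integer $\alpha>0$, $\cC^\alpha$ is the periodic H\"older space, with norm $\|\cdot\|_\alpha$. Its mean-zero elements form $\cC_0^\alpha$, and its positive elements form $\cC_+^\alpha$. We write $W^{1,r}$ for the periodic functions in $L^r$ with weak gradient in $L^r$, and $\star$ for convolution on $\T^d$. The Fourier transform is $\cF[f](\xi)=\int_{\R^d}f(z)e^{-2\pi i\langle z,\xi\rangle}dz$. We set $\Omega=[-1/2,1/2)^d$, and take the $Y_i$ to lie in $\Omega$. Their empirical measure is $Q_n$, and $(Q_n-Q)v=\int v\,d(Q_n-Q)$. Constants implicit in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or $h$.

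\subsection{Background on Periodic Optimal Transport}
Call a convex function $\psi:\R^d\to\R$ a \emph{potential} if $\psi-|\cdot|^2/2$ is periodic. Its Legendre transform $\psi^*$ is then also a potential. The following result is due to \citet{cordero}, and rests on the regularity theory of \citet{caf90,caf92}; see also \citet[Chapter~4]{figalli}.

\begin{theorem}\label{thm:background}
Let $p,q$ be probability densities on $\T^d$.
\begin{enumerate}
\item[(i)] There is a potential $\varphi_0$ such that $T_0=\nabla\varphi_0$ pushes $p$ forward onto $q$. This Brenier map is unique $P$-almost everywhere.
\item[(ii)] If $p,q\in\cC_+^\alpha$ for a non-integer $\alpha>0$, then $\varphi_0$ and $\psi_0=\varphi_0^*$ have positive definite Hessians with entries in $\cC^\alpha$. Moreover, $T_0=(\nabla\psi_0)^{-1}$ and
\begin{equation}\label{eq:ma}
p(\nabla\psi_0)\det(\nabla^2\psi_0)=q.
\end{equation}
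\end{enumerate}
\end{theorem}

We always use the continuous version of a Brenier map. We will also need an elementary converse. Let $p\in\cC^\alpha_+$, and let $\psi$ be any $C^2$ potential with positive definite Hessian. Then $\nabla\psi$ is a diffeomorphism of $\R^d$ which commutes with integer translations, and its inverse is $\nabla\psi^*$. By a change of variables and part (i),
\begin{equation}\label{eq:converse}
\begin{gathered}
\rho:=p(\nabla\psi)\det(\nabla^2\psi)\text{ is a positive probability density on }\T^d,\\
\text{and }(\nabla\psi)^{-1}\text{ is the Brenier map from $p$ to $\rho$.}
\end{gathered}
\end{equation}

\section{Main Results}\label{sec:main}

From now on, $d\geq2$, $s>2$ is not an integer, $p,q\in\cC_+^s$, and $0<\beta<\min\{1,s-2\}$.

\subsection{Linearization of the Monge-Amp\`ere Equation}
Define
$$A=q\,(\nabla^2\psi_0)^{-1},\qquad Lu=\Div(A\nabla u),\qquad M(x)=\nabla^2\psi_0(T_0(x)).$$
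The matrix $A$ is symmetric and positive definite, with entries in $\cC^s$. Hence $L$ is an isomorphism from $\cC_0^{2+\beta}$ onto $\cC_0^\beta$, by Lemma~\ref{lem:pde}(i).

\begin{proposition}\label{prop:lin}
There exist $\delta,C>0$ such that, for all $f\in\cC_0^\beta$ with $\|f\|_\beta\leq\delta$, the function $q+f$ is a positive density, and the Brenier map $\hat T$ from $p$ to $q+f$ satisfies
$$\sup_x\big|\hat T(x)-T_0(x)+M(x)^{-1}(\nabla L^{-1}f)(T_0(x))\big|\leq C\|f\|_\beta^2.$$
\end{proposition}

\subsection{The Influence Function}
Fix a point $x$. After translating $x$, both densities, and the sample by a common vector, we may and do assume that $T_0(x)=0$. Write
$$M=M(x),\qquad A_0=A(0)=q(0)M^{-1},\qquad L_0u=\Div(A_0\nabla u).$$
Let $\Gamma$ be the usual fundamental solution of $L_0$ on $\R^d$, obtained from that of the Laplacian by a linear change of variables. If $\sigma_d$ is the area of the unit sphere in $\R^d$, then
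\begin{equation}\label{eq:gamma}
\nabla\Gamma(z)=\frac{A_0^{-1}z}{\sigma_d\sqrt{\det A_0}\,\langle A_0^{-1}z,z\rangle^{d/2}},\qquad
\cF[\nabla\Gamma](\xi)=\frac{-i\xi}{2\pi\langle A_0\xi,\xi\rangle}.
\end{equation}
Let $G$ be the mean-zero solution of $L_0G=\delta_0-1$ on $\T^d$, defined by its Fourier series. On $(-1,1)^d$ we have $L_0(G-\Gamma)=-1$, so Weyl's lemma gives
\begin{equation}\label{eq:weyl}
G-\Gamma\in C^\infty\big((-1,1)^d\big).
\end{equation}

\begin{proposition}\label{prop:infl}
Let $r=2d/(2d-1)$. There is a vector field $R$ with entries in $W^{1,r}$ such that $g=\nabla G+R$ satisfies
$$\int g\,Lw=-\nabla w(0)\qquad\text{for all }w\in C^2(\T^d).$$
\end{proposition}

Taking $w=L^{-1}f$, the two propositions together say that
\begin{equation}\label{eq:expansion}
M\big(\hat T(x)-T_0(x)\big)=\int gf+O\big(\|f\|_\beta^2\big).
\end{equation}
In statistical language, $M^{-1}g$ is an influence function of $T_0(x)$.

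\subsection{Pointwise Central Limit Theorem}
We assume that the kernel satisfies
\begin{equation}\label{eq:kernel}
K\in C_c^\infty(\R^d),\qquad\sup_{\xi\neq0}\frac{|\cF[K](\xi)-1|}{|\xi|^{s+1}}<\infty,
\end{equation}
and that, for some $c>0$,
\begin{equation}\label{eq:bandwidth}
h_n=c\,n^{-a},\qquad\frac1{d+2s}<a<\frac1{d+2}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\geq3$ and $p,q\in\cC^s_+$, and assume \eqref{eq:kernel} and \eqref{eq:bandwidth}. Then, for every $x\in\T^d$,
$$\sqrt{nh_n^{d-2}}\,\big(\hat T_n(x)-T_0(x)\big)\overset{w}{\longrightarrow}N(0,\Sigma(x)),$$
where $\Sigma(x)$ is the finite, positive definite matrix
$$\Sigma(x)=\frac1{p(x)}\int_{\R^d}\xi\xi^\top\left(\frac{|\cF[K](M(x)\xi)|}{2\pi\langle M(x)\xi,\xi\rangle}\right)^2d\xi.$$
\end{theorem}

This contains Theorem~5 of \citet{mbnw}, whose bandwidth condition is \eqref{eq:bandwidth} with the stronger requirement $a<1/(d+4)$. They also restrict the support of $K$ and take $K$ to be even. In that case $\cF[K]$ is real, and $\Sigma(x)$ is exactly their covariance.

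\section{Linearization and the Influence Function}\label{sec:lin}

\subsection{Proof of Proposition~\ref{prop:lin}}
Let $U$ be an open ball about zero in $\cC_0^{2+\beta}$, so small that $\nabla^2(\psi_0+u)$ is positive definite for all $u\in U$. By \eqref{eq:ma} and \eqref{eq:converse},
$$\cJ(u)=p(\nabla\psi_0+\nabla u)\det(\nabla^2\psi_0+\nabla^2u)-q$$
defines a map from $U$ into $\cC_0^\beta$, with $\cJ(0)=0$.

Compute the second derivative of $\cJ$ in directions $v,w$ pointwise. It is a finite sum of products of the following factors: a derivative of $p$ of order at most two, evaluated at $\nabla\psi_0+\nabla u$; entries of $\nabla^2\psi_0+\nabla^2u$; and one first or second derivative of each of $v$ and $w$. Now $p\in\cC^{2+\beta}$, the maps $\nabla\psi_0+\nabla u$ are uniformly Lipschitz, and $\cC^\beta$ is an algebra. Thus, uniformly over $U$,
$$\|\cJ''(u)[v,w]\|_\beta\lesssim\|v\|_{2+\beta}\|w\|_{2+\beta}.$$
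Integrating along segments shows that $\cJ$ is Fr\'echet differentiable on $U$, with Lipschitz derivative. At zero,
\begin{align*}
\cJ'(0)v&=p(\nabla\psi_0)\operatorname{tr}\big(\cof(\nabla^2\psi_0)\nabla^2v\big)+\det(\nabla^2\psi_0)\langle\nabla p(\nabla\psi_0),\nabla v\rangle\\
&=\Div\big(p(\nabla\psi_0)\cof(\nabla^2\psi_0)\nabla v\big)=Lv.
\end{align*}
The second equality holds because the cofactor matrix of a Hessian has divergence-free rows \citep[Section~8.1.4]{evans}, and the third follows from \eqref{eq:ma}.

By the inverse function theorem, every sufficiently small $f\in\cC_0^\beta$ equals $\cJ(u)$ for some $u\in U$ with $\|u\|_{2+\beta}\lesssim\|f\|_\beta$. Furthermore,
\begin{equation}\label{eq:quadratic}
\|u-L^{-1}f\|_{2+\beta}\lesssim\|Lu-\cJ(u)\|_\beta\lesssim\|u\|^2_{2+\beta}\lesssim\|f\|_\beta^2.
\end{equation}
By \eqref{eq:converse}, $q+f$ is a positive density and $\hat T=(\nabla\psi_0+\nabla u)^{-1}$. For any $x$, the points $y=T_0(x)$ and $\hat y=\hat T(x)$ therefore satisfy
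$$\nabla\psi_0(\hat y)-\nabla\psi_0(y)=-\nabla u(\hat y).$$
Strong convexity of $\psi_0$ gives $|\hat y-y|\lesssim\|f\|_\beta$. Expanding both sides about $y$, we get $M(x)(\hat y-y)=-\nabla u(y)+O(\|f\|_\beta^2)$, uniformly in $x$. Now apply \eqref{eq:quadratic}.\qed

\subsection{Proof of Proposition~\ref{prop:infl}}
Fix a coordinate $j$, and define $V=(A-A_0)\nabla\partial_jG$ pointwise off $\Z^d$. Since $A$ is Lipschitz, \eqref{eq:gamma} and \eqref{eq:weyl} imply
$$|\partial_jG(y)|+|V(y)|\lesssim|y|^{1-d},\qquad y\in\Omega\setminus\{0\}.$$
As $(d-1)r<d$, we have $V\in L^r$. Lemma~\ref{lem:pde}(ii) then provides a weak solution $R_j\in W^{1,r}$ of $LR_j=-\Div V$. For every smooth periodic $w$,
\begin{align*}
\int\partial_jG\;L_0w&=-\partial_jw(0),\\
\int\partial_jG\;(L-L_0)w&=-\int\langle V,\nabla w\rangle,\\
\int R_j\,Lw&=\int\langle V,\nabla w\rangle.
\end{align*}
The first identity is the equation $L_0G=\delta_0-1$, tested against $-\partial_jw$. The second follows by integrating by parts outside the ball of radius $\epsilon$ about the origin: the boundary term is $O(\epsilon)$, because $|A-A_0|\lesssim\epsilon$ on the sphere. The third is the equation for $R_j$. Adding the three identities proves the claim for smooth $w$. Since $g$ is integrable, it extends to $w\in C^2(\T^d)$ by approximation.\qed

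\section{Bias and Variance Bounds}\label{sec:bv}

Define
$$g_h(y)=\int_{\R^d}K(z)\,g(y+hz)\,dz,\qquad H(y)=\int_{\R^d}K(z)\,\nabla\Gamma(y+z)\,dz.$$
For $f=\hat q_n-q$, the linear term in \eqref{eq:expansion} splits as
\begin{equation}\label{eq:split}
\int g\,(\hat q_n-q)=(Q_n-Q)g_h+\int(g_h-g)\,q.
\end{equation}
Since $K$ is bounded with compact support, \eqref{eq:gamma} implies
\begin{equation}\label{eq:H}
|H(y)|\lesssim(1+|y|)^{1-d}.
\end{equation}
In particular, $H$ is bounded, and it is square integrable when $d\geq3$. Our first lemma shows that the stochastic term in \eqref{eq:split} is essentially a kernel estimator with kernel $H$.

\begin{lemma}\label{lem:var}
Let $d\geq3$. As $h\to0$,
\begin{enumerate}
\item[(i)] $\|g_h-h^{1-d}H(\cdot/h)\|_{L^2(\Omega)}^2\lesssim h^{3-d}$;
\item[(ii)] $h^{-d}\Cov[H(Y_1/h)]\to M\Sigma(x)M$, and $\Sigma(x)$ is finite and positive definite.
\end{enumerate}
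\end{lemma}

The second lemma bounds the deterministic term.

\begin{lemma}\label{lem:bias}
For all $d\geq2$, we have $\big|\int(g_h-g)\,q\big|\lesssim h^{s+1}$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:var}}
Let $e$ equal $g-\nabla\Gamma=R+\nabla(G-\Gamma)$ on $[-3/4,3/4]^d$, and zero elsewhere. By \eqref{eq:weyl} and the Sobolev embedding of $W^{1,r}$, we have $e\in L^m(\R^d)$ for $m=2d/(2d-3)$. Since $\nabla\Gamma$ is homogeneous of degree $1-d$, it holds for small $h$ that
\begin{equation}\label{eq:error}
g_h(y)-h^{1-d}H(y/h)=\int_{\R^d}K_h(z)\,e(y+z)\,dz,\qquad y\in\Omega.
\end{equation}
When $d\geq3$ we have $m\leq2$, and Young's inequality bounds the $L^2$ norm of the right-hand side by a multiple of $h^{d/2-d/m}=h^{(3-d)/2}$. This proves (i).

For (ii), note that \eqref{eq:H} gives $|\E H(Y_1/h)|\lesssim h^{d-1}\int_\Omega|y|^{1-d}dy=o(h^{d/2})$. Hence, by dominated convergence,
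$$h^{-d}\Cov[H(Y_1/h)]=\int_{\Omega/h}H(z)H(z)^\top q(hz)\,dz+o(1)\longrightarrow q(0)\int_{\R^d}HH^\top.$$
By Plancherel's theorem and \eqref{eq:gamma}, this finite limit equals
$$\frac1{q(0)}\int_{\R^d}\zeta\zeta^\top\left(\frac{|\cF[K](\zeta)|}{2\pi\langle M^{-1}\zeta,\zeta\rangle}\right)^2d\zeta=M\Sigma(x)M.$$
Here we substituted $\zeta=M\xi$ and used $\det M=q(0)/p(x)$, which is \eqref{eq:ma} at the origin. The matrix is positive definite because $\cF[K]$ does not vanish near zero.\qed

\subsection{Proof of Lemma~\ref{lem:bias}}
Since $\cF[K]$ is smooth and $s$ is not an integer, \eqref{eq:kernel} implies that $K$ has integral one and that its moments of orders $1,\dots,\lfloor s\rfloor+1$ vanish. By Taylor's formula, for non-integer $\alpha\in(0,s+1]$ and $v\in\cC^\alpha$,
\begin{equation}\label{eq:taylor}
\sup_y\Big|\int_{\R^d}K(z)\,v(y\pm hz)\,dz-v(y)\Big|\lesssim h^\alpha\|v\|_\alpha.
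\end{equation}
Let $\tilde q=q(-\,\cdot)$ and $b=g\star\tilde q$, so that $b(z)=\int g(y+z)q(y)\,dy$ and
$$\int(g_h-g)\,q=\int_{\R^d}K(z)\,b(hz)\,dz-b(0).$$
It thus suffices to show that $b=\nabla(G\star\tilde q)+R\star\tilde q$ has entries in $\cC^{s+1}$. For the first term, $G\star\tilde q=L_0^{-1}(\tilde q-1)$ lies in $\cC^{s+2}$ by Lemma~\ref{lem:pde}(i). For the second, $\nabla(R_j\star\tilde q)=(\nabla R_j)\star\tilde q$ has entries in $\cC^s$, because $\nabla R_j$ is integrable.\qed

\section{Proof of the Main Result}\label{sec:proof}

We now prove Theorem~\ref{thm:main}. Choose $\beta$ so small that $a(d+2+4\beta)<1$. By the H\"older rate of the kernel density estimator (Lemma~\ref{lem:kde}) and by Lemma~\ref{lem:bias},
\begin{gather*}
\sqrt{nh^{d-2}}\,\|\hat q_n-q\|_\beta^2=O_p\Big(\frac{\log n}{\sqrt{nh^{d+2+4\beta}}}\Big)=o_p(1),\\
\sqrt{nh^{d-2}}\,\Big|\int(g_h-g)\,q\Big|\lesssim\sqrt{nh^{d+2s}}=o(1).
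\end{gather*}
In particular, $\|\hat q_n-q\|_\beta\leq\delta$ with probability tending to one. Since $\hat q_n-q$ has mean zero, \eqref{eq:expansion} and \eqref{eq:split} give, for every $d\geq2$,
\begin{equation}\label{eq:linear}
\sqrt{nh^{d-2}}\,M\big(\hat T_n(x)-T_0(x)\big)=\sqrt{nh^{d-2}}\,(Q_n-Q)g_h+o_p(1).
\end{equation}

Now let $d\geq3$. By Lemma~\ref{lem:var}(i) and the boundedness of $q$, replacing $g_h$ with $h^{1-d}H(\cdot/h)$ changes the right-hand side by a term with second moment $O(h)$. The right-hand side is therefore
$$\frac1{\sqrt{nh^d}}\sum_{i=1}^n\big(H(Y_i/h)-\E H(Y_i/h)\big)+o_p(1).$$
The normalized summands are independent, centered, and bounded by a multiple of $(nh^d)^{-1/2}\to0$, so Lindeberg's condition holds. By Lemma~\ref{lem:var}(ii), the sum converges in law to $N(0,M\Sigma(x)M)$. Multiplying by $M^{-1}$ completes the proof.\qed

\section{Discussion: The Two-Dimensional Case}\label{sec:2d}

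In dimension two, \citet[Section~6]{mbnw} found the limit $N(0,I_2/4\pi)$ when $P$ and $Q$ are uniform. They left general densities open, since the error in their constant-coefficient approximation appeared to be of leading order. Proposition~\ref{prop:infl} removes this obstacle: when $d=2$, the remainder $R$ is square integrable, while $\nabla G$ is not.

\begin{proposition}
Let $d=2$ and $p,q\in\cC^s_+$, and assume \eqref{eq:kernel} and \eqref{eq:bandwidth}. Then, for every $x\in\T^2$,
$$\sqrt{\frac n{\log(1/h_n)}}\,\big(\hat T_n(x)-T_0(x)\big)\overset{w}{\longrightarrow}N\bigg(0,\frac{\nabla^2\varphi_0(x)}{4\pi\sqrt{p(x)\,q(T_0(x))}}\bigg).$$
\end{proposition}

\begin{proof}
Write $\ell=\log(1/h)$. Now $m=4$, so the compactly supported function $e$ lies in $L^2$, and the difference \eqref{eq:error} is bounded in $L^2(\Omega)$. Dividing \eqref{eq:linear} by $\sqrt\ell$ gives
$$\sqrt{n/\ell}\;M\big(\hat T_n(x)-T_0(x)\big)=\frac1{\sqrt{nh^2\ell}}\sum_{i=1}^n\big(H(Y_i/h)-\E H(Y_i/h)\big)+o_p(1).$$
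The normalized summands again tend to zero uniformly, so it remains to find the covariance. We have $|\E H(Y_1/h)|\lesssim h$ and $q(hz)=q(0)+O(h|z|)$. Since $K$ has integral one, we also have $H(z)=\nabla\Gamma(z)+O(|z|^{-2})$ for $|z|\geq1$. Together with \eqref{eq:H}, these bounds give
\begin{align*}
h^{-2}\Cov[H(Y_1/h)]&=q(0)\int_{1<|A_0^{-1/2}z|<1/h}\nabla\Gamma(z)\nabla\Gamma(z)^\top dz+O(1)\\
&=\frac{q(0)\,\ell}{4\pi\sqrt{\det A_0}}\,A_0^{-1}+O(1),
\end{align*}
where we used \eqref{eq:gamma} and polar coordinates in the variable $A_0^{-1/2}z$. Finally, $q(0)A_0^{-1}=M$, $\det A_0=p(x)q(0)$, and $M^{-1}=\nabla^2\varphi_0(x)$. Lindeberg's theorem gives the claim.
\end{proof}

\appendix

\section{Background on Elliptic Equations}

We use two classical solvability results. They are usually stated on Euclidean domains, so we indicate how the periodic versions follow.

\begin{lemma}\label{lem:pde}
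Let $\alpha>0$ be a non-integer, and let $B$ be a symmetric, positive definite matrix field with entries in $\cC^{1+\alpha}$.
\begin{enumerate}
\item[(i)] (Schauder) The operator $\Div(B\nabla\,\cdot)$ is an isomorphism from $\cC_0^{2+\alpha}$ onto $\cC_0^\alpha$.
\item[(ii)] (Calder\'on--Zygmund) If $1<r\leq2$ and $V\in L^r(\T^d;\R^d)$, then there is $u\in W^{1,r}$ such that $\int\langle B\nabla u,\nabla w\rangle=\int\langle V,\nabla w\rangle$ for all $w\in C^1(\T^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $f\in\cC_0^\alpha$, the Lax--Milgram lemma gives a unique mean-zero weak solution in $W^{1,2}$. Viewed as a solution on $\R^d$, it is of class $C^{2+\alpha}$ by interior regularity \citep[Theorems~8.8 and~9.19]{gt}. The inverse is bounded by the open mapping theorem.

(ii) For $V\in L^2$, let $u$ be the mean-zero Lax--Milgram solution, and put $SV=\nabla u$. The operator $S$ is bounded on $L^2$, and it is symmetric because $\int\langle V,SW\rangle=\int\langle B\,SV,SW\rangle$. For uniformly continuous, uniformly elliptic coefficients and $2\leq t<\infty$, any $W^{1,2}$ solution of $\Div(B\nabla u)=\Div V$ obeys the interior estimate
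$$\|\nabla u\|_{L^t(D)}\lesssim\|V\|_{L^t(D')}+\|\nabla u\|_{L^2(D')}$$
on concentric balls $D\Subset D'$ \citep[Section~7.1]{gm}. Taking $D\supset\Omega$ shows that $S$ is bounded on $L^t(\T^d)$. By duality, $\|SV\|_{L^r}\lesssim\|V\|_{L^r}$ for all $V\in L^2$. The claim follows by density and the Poincar\'e inequality.
\end{proof}

\section{H\"older Rate of the Kernel Density Estimator}

The following is a standard consequence of uniform rates for kernel estimators \citep[see][]{gn}. We include the proof.

\begin{lemma}\label{lem:kde}
Under \eqref{eq:kernel} and \eqref{eq:bandwidth}, we have $\|\hat q_n-q\|_\beta=O_p(h^{-\beta}\epsilon_n)$, where $\epsilon_n=\sqrt{\log n/(nh^d)}$.
\end{lemma}

\begin{proof}
Let $f=\hat q_n-q$. Treating increments shorter and longer than $h$ separately gives
$$\|f\|_\beta\lesssim h^{-\beta}\big(\|f\|_{L^\infty}+h\|\nabla f\|_{L^\infty}\big).$$
It therefore suffices to show that $\|Z\|_{L^\infty}=O_p(\epsilon_n)$ when $Z=f$ or $Z=h\,\partial_jf$. Applying \eqref{eq:taylor} to $q$ or to $\partial_jq$ gives $\|\E Z\|_{L^\infty}\lesssim h^s\lesssim\epsilon_n$. At each point, $Z-\E Z$ is an average of $n$ centered i.i.d.\ variables whose size and variance are $O(h^{-d})$. Since $\epsilon_n\to0$, Bernstein's inequality gives a constant $c_0>0$ such that, for each fixed $t>0$ and all large $n$,
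$$\sup_y\,\mathbb P\big(|Z(y)-\E Z(y)|>t\epsilon_n\big)\leq2n^{-c_0t^2}.$$
Take $t$ large and apply a union bound over the $n^{2d}$ points of a grid of mesh $n^{-2}$. The function $Z-\E Z$ has Lipschitz constant $O(h^{-d-1})=O(n)$, so passing from the grid to $\T^d$ costs only $O(1/n)=O(\epsilon_n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balakrishnan et~al.(2025)]{survey1}
Balakrishnan, S., Manole, T., and Wasserman, L. (2025). Statistical inference for optimal transport maps: Recent advances and perspectives. arXiv:2506.19025.

\bibitem[Brenier(1991)]{brenier}
Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417.

\bibitem[Caffarelli(1990)]{caf90}
Caffarelli, L.~A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge-Amp\`ere equation. \emph{Ann. of Math.}, 131:135--150.

\bibitem[Caffarelli(1992)]{caf92}
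Caffarelli, L.~A. (1992). The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.}, 5:99--104.

\bibitem[Caja-Lopez et~al.(2026)]{cdk}
Caja-Lopez, F.-U., Delgadino, M.~G., and Kitagawa, J. (2026). Stability of optimal transport maps and second variation of the 2-Monge--Kantorovich distance. arXiv:2605.24232.

\bibitem[Cordero-Erausquin(1999)]{cordero}
Cordero-Erausquin, D. (1999). Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 329:199--202.

\bibitem[del Barrio et~al.(2025)]{survey2}
del Barrio, E., Gonz\'alez-Sanz, A., Loubes, J.-M., and Rodr\'iguez-V\'itores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

\bibitem[Evans(2010)]{evans}
Evans, L.~C. (2010). \emph{Partial Differential Equations}. American Mathematical Society, second edition.

\bibitem[Figalli(2017)]{figalli}
Figalli, A. (2017). \emph{The Monge-Amp\`ere Equation and Its Applications}. European Mathematical Society.

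\bibitem[Giaquinta and Martinazzi(2012)]{gm}
Giaquinta, M. and Martinazzi, L. (2012). \emph{An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}. Edizioni della Normale, second edition.

\bibitem[Gilbarg and Trudinger(2001)]{gt}
Gilbarg, D. and Trudinger, N.~S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

\bibitem[Gin\'e and Nickl(2016)]{gn}
Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.

\bibitem[Gonz\'alez-Sanz et~al.(2026a)]{gms}
Gonz\'alez-Sanz, A., Mordant, G., and Sheng, S. (2026a). Empirical optimal transport potentials: Fast rates and a functional central limit theorem. arXiv:2608.00649.

\bibitem[Gonz\'alez-Sanz and Sheng(2024)]{gs}
Gonz\'alez-Sanz, A. and Sheng, S. (2024). Linearization of Monge-Amp\`ere equations and statistical applications. arXiv:2408.06534.

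\bibitem[Gonz\'alez-Sanz et~al.(2026b)]{gswa}
Gonz\'alez-Sanz, A., Sheng, S., Wu, B., and Avella Medina, M. (2026b). The influence function of transport-based quantiles. arXiv:2607.19080.

\bibitem[H\"utter and Rigollet(2021)]{hutter}
H\"utter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49:1166--1194.

\bibitem[Kono(2026)]{kono}
Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.

\bibitem[Letrouit and Manole(2026)]{lm}
Letrouit, C. and Manole, T. (2026). Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659.

\bibitem[Levi(1907)]{levi}
Levi, E.~E. (1907). Sulle equazioni lineari totalmente ellittiche alle derivate parziali. \emph{Rend. Circ. Mat. Palermo}, 24:275--317.

\bibitem[Loeper(2005)]{loeper}
Loeper, G. (2005). On the regularity of the polar factorization for time dependent maps. \emph{Calc. Var. Partial Differential Equations}, 22:343--374.

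\bibitem[Manole et~al.(2023)]{mbnw}
Manole, T., Balakrishnan, S., Niles-Weed, J., and Wasserman, L. (2023). Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.

\bibitem[Manole et~al.(2024)]{plugin}
Manole, T., Balakrishnan, S., Niles-Weed, J., and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52:966--998.

\end{thebibliography}

\end{document}
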